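\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathcal Z}
\renewcommand{\P}{\mathcal P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\scP}{\mathscr P}
\newcommand{\E}{\mathbb E}
\newcommand{\uE}{\overline{\mathbb E}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\obl}{\mathrm{obl}}
\newcommand{\ad}{\mathrm{ad}}

\title{Exact Elicitation of Imprecise Probabilities\\ against a Switching Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

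\begin{abstract}
Multi-distribution learning minimizes the worst-case risk over an imprecise probability (IP) which is the convex hull of $k$ sources. We ask whether this IP can itself be the unique minimizer when the loss sees a fixed number of observations. The answer depends on how much freedom nature has between observations. If nature commits to one distribution and samples i.i.d., then no number of observations and no loss suffice, already for $k=4$. If nature may switch distributions, then $\Theta(\log k)$ observations are necessary and sufficient. When the switches may depend on past outcomes, we determine the number up to an additive constant: on $n\ge3$ outcomes it is $r\log_{2r+1}k+O_n(1)$, where $r=\lfloor(n-1)/2\rfloor$. Our losses are bounded and deterministic, and the logarithmic lower bounds hold for arbitrary losses.
\end{abstract}

\section{Motivation: Can the ambiguity set itself be ``minimax-learned''?}

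A precise probability can be recovered by minimizing a risk: this is what a strictly proper scoring rule does. In distributionally robust optimization and multi-distribution learning (MDL) \cite{HJZ22}, the object of interest is a set of probabilities, and the learner minimizes the worst risk in that set. Bailie and Derr \cite{BD25} call the possible outputs of such a procedure \emph{elicitable IP-properties}. They relate these properties to the distribution of maximal Bayes risk, and conclude that even the size of the IP is out of reach.

Their losses see one observation. For a precise probability it is clear what it means to give a loss several independent observations. For an IP it is not, because one has to say how often nature gets to choose. Nature might pick one distribution for the whole batch. It might pick a new one for each observation. It might also look at the outcomes so far before each pick. These adversaries are increasingly powerful, and they coincide in the setting of \cite{BD25}. For the IPs which are typical of MDL, the convex hulls of $k$ sources, this leads to the following question:
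\begin{center}
\textbf{Against which adversary, and from how many observations,\\ can a $k$-source IP be elicited exactly?}
\end{center}

It turns out that the weakest adversary is the only one against which this is impossible. Let there be $n\ge3$ outcomes and $k\ge3$ sources, and put $r=\lfloor(n-1)/2\rfloor$. For fixed $n$, the least number of observations a bounded loss needs is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Nature chooses & Observations needed\\
\hline
one distribution for the batch & no finite number suffices\\
one distribution per observation, in advance & $\Theta(\log k)$\\
one distribution per observation, adaptively & $r\log_{2r+1}k+O_n(1)$\\
\hline
\end{tabular}
\end{center}
Thus a stronger adversary makes the IP learnable, and exponentially fewer observations than sources are needed.

We first prove the impossibility and the lower bounds. We then construct the losses, collect the results in Corollary~\ref{cor:main}, and end with open questions.

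\section{Related work}

The closest work is \cite{BD25}, whose definition of elicitability we extend. That a minimax agent facing a proper scoring rule reports a single distribution goes back to \cite{GD04} and \cite{Cha08}. Impossibility theorems for strictly proper IP scoring rules with one observation, under various notions of propriety, appear in \cite{SSK12,MW16,Sch17}.

Several recent papers obtain positive results. Fr\"ohlich and Williamson \cite{FW24} construct weakly proper minimax scores, and show that any two closed convex IPs are separated by a loss which depends on the pair. Singh, Chau and Muandet \cite{SCM25} obtain strict propriety by drawing the scoring rule at random from a known distribution. Schervish et al.\ \cite{Sch+25} compare three IP decision rules as means of eliciting sets, and \cite{ACH} elicits the probability interval of an event. We share with \cite{SCM25} the idea of adding up many scores, each of which reveals part of the IP. However, we have no external source of randomness and only finitely many observations.

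Losses with several i.i.d.\ observations were introduced to property elicitation in \cite{CFMW17}, for precise probabilities. Azrieli et al.\ \cite{ACHL25} study what several observations elicit from a Bayesian with a prior over distributions. Neither paper has an adversary, so our question does not arise there. We are not aware of earlier bounds on the number of observations needed to elicit a finitely generated IP.

\section{Background: Upper expectations of several observations}

Throughout, $\Z=\{1,\dots,n\}$ with $n\ge3$, and $r=\lfloor(n-1)/2\rfloor$. For $A\subseteq\Z$, let $\Delta(A)\subset\mathbb R^n$ be the set of distributions supported in $A$. A \emph{gamble} is a function $a\colon\Z\to\mathbb R$, identified with a vector. We write $e_i$ for the indicator of outcome $i$ and $|\cdot|$ for the Euclidean norm. Let $\scP_k$ be the family of non-empty convex hulls of at most $k$ distributions. For $\P\in\scP_k$, the \emph{upper expectation} of a gamble is $\uE_\P(a)=\max_{P\in\P}\E_P[a]$.

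\begin{definition}[Three adversaries]
For $g\colon\Z^m\to\mathbb R$, the worst-case risks against the \emph{i.i.d.}, the \emph{oblivious} and the \emph{adaptive} adversary are
\begin{align*}
U^\iid_\P(g)&=\max_{P\in\P}\ \E_{P^{\otimes m}}[g],\\
U^\obl_\P(g)&=\max_{P_1,\dots,P_m\in\P}\ \E_{P_1\otimes\dots\otimes P_m}[g],\\
U^\ad_\P(g)&=\max_{(P_w)}\ \sum_{z\in\Z^m}g(z)\prod_{t=1}^mP_{z_1\dots z_{t-1}}(z_t).
\end{align*}
In the last line, a distribution $P_w\in\P$ is chosen for every word $w$ of length less than $m$. We call the last two adversaries \emph{switching}.
\end{definition}

These models are standard. The first two are repetition independence and strong independence \cite{CMW00}; the second is also the data model of \cite{FW24}. The third is forward irrelevance \cite{dCM09}, or the rectangular model of \cite{ES03}. We drop the superscript when the adversary is clear.

All three risks are monotone in $\P$. The adaptive risk is the value at the empty word of the backward recursion
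\begin{equation}\label{eq:rec}
V(z)=g(z)\quad(z\in\Z^m),\qquad V(w)=\uE_\P\big(i\mapsto V(wi)\big).
\end{equation}
Against a switching adversary, a gamble on a fresh observation contributes additively:
\begin{equation}\label{eq:add}
U_\P\big(g(Z_1,\dots,Z_m)+a(Z_{m+1})\big)=U_\P(g)+\uE_\P(a).
\end{equation}

We use two facts about polytopes \cite{McM70,Zie95}. By the upper bound theorem, a polytope of dimension at most $d$ with at most $f$ facets has $O_d(f^{\lfloor d/2\rfloor})$ vertices. The cyclic polytope of dimension $2r$ with $f\ge2r+1$ vertices has $\frac f{f-r}\binom{f-r}r$ facets.

\section{Eliciting a $k$-source IP via minimax}

We write $\P$ for the true IP and $\Q$ for the reported one.

\begin{definition}[Elicitation of $\scP_k$]\label{def:elicit}
An \emph{$m$-observation loss} assigns a function $\ell_\Q\colon\Z^m\to\mathbb R$ to each $\Q\in\scP_k$. It \emph{elicits $\scP_k$} against a given adversary if
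\[
U_\P(\ell_\P)<U_\P(\ell_\Q)\qquad\text{for all distinct }\P,\Q\in\scP_k.
\]
It is \emph{bounded} if $\sup_{\Q,z}|\ell_\Q(z)|<\infty$. We write $m^\iid(k)$, $m^\obl(k)$ and $m^\ad(k)$ for the least $m$ for which a bounded loss elicits $\scP_k$, with value $\infty$ if there is none.
\end{definition}

For $m=1$, this is elicitability in the sense of \cite{BD25} of the IP-property which lists the vertices of $\P$. Other report spaces give nothing more. Indeed, suppose that minimizers exist and that each one determines the true IP. Picking one minimizer per IP then gives a loss as in Definition~\ref{def:elicit}.

For any loss, we write $v(\P)=U_\P(\ell_\P)$ for the worst-case risk of the truthful report.

\begin{lemma}[Enlargements must be noticed]\label{lem:mono}
If $\ell$ elicits $\scP_k$ and $\Q\subsetneq\P$ are in $\scP_k$, then $v(\Q)<v(\P)<U_\P(\ell_\Q)$.
\end{lemma}
\begin{proof}
We have $U_\Q(\ell_\Q)<U_\Q(\ell_\P)\le U_\P(\ell_\P)<U_\P(\ell_\Q)$.
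\end{proof}

\begin{example}\label{ex:two}
The Brier score gives $m^\iid(1)=1$. One observation does not elicit $\scP_2$, since a segment in the interior of the simplex can be prolonged at one end without raising the maximum of an affine function. Two i.i.d.\ observations do. For the report $\Q=\co\{c-u,c+u\}$, put $M=(I+uu^\top)^{-1}$ and
\[
\ell_\Q(z_1,z_2)=(e_{z_1}-c)^\top M(e_{z_2}-c)+\tr M-\log\det M.
\]
If $\P=\co\{c'-u',c'+u'\}$, averaging over its endpoints gives
\[
U^\iid_\P(\ell_\Q)\ge(c'-c)^\top M(c'-c)+\tr\big(M(I+u'u'^\top)\big)-\log\det M,
\]
with equality if $c=c'$. The right side is minimized only by $c=c'$ and $M=(I+u'u'^\top)^{-1}$, that is, by $\Q=\P$. Hence $m^\iid(2)=2$.
\end{example}

\subsection{No number of i.i.d.\ observations suffices}

Example~\ref{ex:two} suggests that more sources just require more observations. This is false. A loss which notices a very short edge near the tip of a thin polygon cannot increase to first order beyond that tip. It then fails to notice that a segment gets longer.

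\begin{prop}[Impossibility for the i.i.d.\ adversary]\label{prop:iid}
For every $m$, against the i.i.d.\ adversary,
\begin{itemize}
\item[(I)] no $m$-observation loss elicits $\scP_4$;
\item[(II)] no bounded $m$-observation loss elicits $\scP_3$.
\end{itemize}
\end{prop}
\begin{proof}
Suppose that $\ell$ is such a loss. Choose affine coordinates $(x,y)$ in which the triangle $\Delta(\{1,2,3\})$ contains $[0,2]\times[-1,1]$. The risk $g_\Q(P)=\E_{P^{\otimes m}}[\ell_\Q]$ is a polynomial of degree at most $m$ in these coordinates, and
\begin{equation}\label{eq:weak}
v(\P)\le\max_\P g_\Q\qquad\text{for all }\P,\Q.
\end{equation}
Let $I_\beta=[0,\beta]\times\{0\}$ and $\phi(\beta)=v(I_\beta)$. We show $\phi(2)\le\phi(1)$, which contradicts Lemma~\ref{lem:mono}.

Fix $\alpha\in[1,2)$ and put $P_\varepsilon=(\alpha-\varepsilon,-\varepsilon^2)$. For $0<\varepsilon<1/2$, define
\[
T_\delta=\co\{(0,0),P_0,(0,\delta)\},\qquad \Q_{\delta,\varepsilon}=\co(T_\delta\cup\{P_\varepsilon\}),
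\]
where $0<\delta\le1$ in case (I) and $\delta=0$ in case (II). Write $g=g_{\Q_{\delta,\varepsilon}}$.

\emph{Step 1: at some point of the edge $[P_\varepsilon,P_0]$, we have $\partial_xg+\varepsilon\partial_yg\le0$.}
Suppose not. Replace the vertex $P_\varepsilon$ by $P'=(1+\eta)P_\varepsilon$ for small $\eta>0$. This keeps the number of vertices and enlarges the polygon by the triangle $\co\{P_\varepsilon,P',P_0\}$. Since $P_0-P_\varepsilon=\varepsilon(1,\varepsilon)$ and $\nabla g$ is continuous, for small $\eta$ the function $g$ increases along every segment from a point of $[P_\varepsilon,P']$ to $P_0$. So $g\le g(P_0)$ on the added triangle. The maximum of $g$ has not increased, contrary to Lemma~\ref{lem:mono}.

\emph{Step 2: let $\varepsilon\to0$.}
For $P\in T_\delta$, inequality \eqref{eq:weak} gives
\begin{equation}\label{eq:sandwich}
v(\{P\})\le g(P)\le v(\Q_{\delta,\varepsilon})\le\max_{\Q_{\delta,\varepsilon}}g_{I_\alpha}.
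\end{equation}
The coefficients of $g$ stay bounded as $\varepsilon\to0$. In case (II) this is assumed. In case (I) it follows from \eqref{eq:sandwich}, because $T_\delta$ has interior, so that a polynomial of degree at most $m$ is determined by its values at finitely many fixed points of $T_\delta$. Pass to a convergent subsequence, and let $h_\delta$ be the restriction of the limit to the line $y=0$. By Step 1, \eqref{eq:weak} and \eqref{eq:sandwich},
\begin{equation}\label{eq:h}
h_\delta'(\alpha)\le0,\qquad \phi(\beta)\le\max_{[0,\beta]}h_\delta,\qquad v(\{(x,0)\})\le h_\delta(x)\le\max_{T_\delta}g_{I_\alpha}
\end{equation}
for all $\beta\in[1,2]$ and $x\in[0,\alpha]$.

\emph{Step 3: let $\delta\to0$.}
In case (I), the last part of \eqref{eq:h} bounds the coefficients of $h_\delta$ uniformly in $\delta$, so a subsequence converges as $\delta\to0$. In both cases we therefore have a polynomial $h_0$ of degree at most $m$ satisfying \eqref{eq:h} with $\delta=0$. The upper bound on $h_0$ there is $\phi(\alpha)\le\phi(2)$. Interpolating at $m+1$ fixed points of $[0,1]$ gives $|h_0''|\le2C$ on $[0,2]$, with $C$ independent of $\alpha$. Taylor's formula at $\alpha$ and \eqref{eq:h} yield
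\[
\phi(\beta)\le\phi(\alpha)+C(\beta-\alpha)^2\qquad(1\le\alpha<\beta\le2).
\]
Summing over ever finer partitions of $[1,2]$ gives $\phi(2)\le\phi(1)$.
\end{proof}

\begin{remark}
Part (II) is not caused by nature's ability to mix the sources. Let truths and reports be sets of at most three distributions, without taking hulls; Lemma~\ref{lem:mono} still applies. Put $S_\varepsilon=\{(0,0),P_\varepsilon,P_0\}$. If $g_{S_\varepsilon}(P_\varepsilon)<v(S_\varepsilon)$, then $\varepsilon$ is a strict local maximum of $\varepsilon\mapsto v(S_\varepsilon)$. There are only countably many such $\varepsilon$, and for all others the conclusion of Step 1 follows from the mean value theorem. For a bounded loss, the same limit argument now shows that $\beta\mapsto v(\{(0,0),(\beta,0)\})$ is non-increasing on $(0,2]$. By \eqref{eq:weak}, its limit at $0$ is at most $v(\{(0,0)\})$. This contradicts Lemma~\ref{lem:mono}.
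\end{remark}

\subsection{Necessary numbers of observations under switching}

The next two bounds assume nothing about the loss. Against the adaptive adversary, each facet of the report needs its own node in the recursion \eqref{eq:rec}.

\begin{prop}[Lower bound for the adaptive adversary]\label{prop:adlow}
Let $k\ge2r+2$. If an $m$-observation loss elicits $\scP_k$ against the adaptive adversary, then
\[
(2r+1)^m>\frac{k-1}{k-1-r}\binom{k-1-r}{r}.
\]
In particular, $m\ge r\log_{2r+1}k-O_n(1)$.
\end{prop}
\begin{proof}
Let $A=\{1,\dots,2r+1\}$, and let $\Q$ be a cyclic polytope of dimension $2r$ with $k-1$ vertices in the relative interior of $\Delta(A)$. Run \eqref{eq:rec} for $g=\ell_\Q$ under $\Q$, and put $a_w(i)=V(wi)$. For IPs inside $\Delta(A)$ only words over $A$ matter. There are fewer than $(2r+1)^m$ such words of length less than $m$. So it suffices to show that every facet of $\Q$ is the set of maximizers over $\Q$ of $P\mapsto\E_P[a_w]$ for one of these words.

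Suppose that a facet is not, and let $P_0$ be in its relative interior. A face of $\Q$ containing $P_0$ is either this facet or $\Q$. Hence, for each $w$, either $\E_{P_0}[a_w]<V(w)$ or $a_w$ is constant on $A$. Any $P\in\Delta(A)\setminus\Q$ close enough to $P_0$ thus satisfies $\E_P[a_w]\le V(w)$ for all $w$. By backward induction, the recursion has the same values under $\P=\co(\Q\cup\{P\})\in\scP_k$ as under $\Q$. So $U_\P(\ell_\Q)=v(\Q)$, contrary to Lemma~\ref{lem:mono}.
\end{proof}

The oblivious risk has no such recursion, and we count algebraic degrees of freedom instead.

\begin{prop}[Lower bound for the oblivious adversary]\label{prop:obllow}
Let $k\ge3$. If an $m$-observation loss elicits $\scP_k$ against the oblivious adversary, then $m3^m\ge k$.
\end{prop}
\begin{proof}
Let $\Q$ be a $k$-gon in the relative interior of $\Delta(\{1,2,3\})$, with vertices $Q_1,\dots,Q_k$. Choose it so that the $2k$ coordinates $Q_i(1),Q_i(2)$ are algebraically independent over the rationals. Let $\mathbb F$ be the field generated by the $3^m$ values of $g=\ell_\Q-v(\Q)$ on $\{1,2,3\}^m$. For $\tau\in\{1,\dots,k\}^m$, put
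\[
G_\tau(X_1,\dots,X_k)=\E_{X_{\tau_1}\otimes\dots\otimes X_{\tau_m}}[g].
\]
This is a polynomial over $\mathbb F$ in the coordinates of the $X_i$. By multilinearity, the oblivious risk of $g$ under $\co\{X_1,\dots,X_k\}$ is $\max_\tau G_\tau$. At $(Q_1,\dots,Q_k)$ this maximum is $0$.

Move $Q_i$ slightly, directly away from another vertex. This enlarges the polygon, so some $G_\tau$ becomes positive by Lemma~\ref{lem:mono}. If the move is small enough, this $G_\tau$ was zero before. Hence $i$ occurs in $\tau$, and the two coordinates of $Q_i$ satisfy a non-zero polynomial over the field generated by $\mathbb F$ and the coordinates of $Q_j$, $j\in S_i$. Here $S_i$ is the set of the other indices in $\tau$, so $|S_i|\le m-1$.

In a uniformly random ordering of the indices, $i$ comes after all of $S_i$ with probability at least $1/m$. Fix an ordering in which this happens for at least $k/m$ indices, and adjoin the vertices to $\mathbb F$ in that order. Each of these indices raises the transcendence degree by at most one, and each other index by at most two. Thus $2k\le3^m+2k-k/m$.
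\end{proof}

\subsection{A first sufficient number of observations}

From now on, ``bounded'' and $O(\cdot)$ are uniform in $\P,\Q\in\scP_k$ but may depend on $n$ and $k$. The notation $O_n(\cdot)$ allows dependence on $n$ only.

We start from Savage's construction of proper scores as tangents to a concave function \cite{Sav71}. Our function is minus the integrated squared distance to the IP. For the $\ell_1$-distance, its tangent at a polytope involves only finitely many upper expectations.

\begin{lemma}[Distance score]\label{lem:dist}
There is an integer $\kappa\ge1$, depending only on $n$, with the following property. Let $A\subseteq\Z$ with $|A|\ge2$, and put $N_A=\kappa k^{\lfloor(|A|-1)/2\rfloor}$. There are a bounded function $W_A$ on $\scP_k$ and bounded gambles $a_{A,1},\dots,a_{A,N_A}$, depending on $\Q$, such that $\uE_\Q(a_{A,j})=0$ and
\[
R_A:=W_A(\Q)+\sum_j\uE_\P(a_{A,j})-W_A(\P)\ge0.
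\]
The inequality is strict if $\P$ and $\Q$ are distinct subsets of $\Delta(A)$. Moreover,
\begin{equation}\label{eq:sqrt}
|W_A(\P)-W_A(\Q)|+\sum_j|\uE_\P(a_{A,j})|=O\big(\sqrt{R_A}\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $d=|A|-1$, and let $\pi\colon\mathbb R^n\to\mathbb R^d$ keep all but one of the coordinates in $A$. It is injective on $\Delta(A)$. We regard $u\in\mathbb R^d$ as a gamble which vanishes on the other coordinates. For $y\in[0,1]^d$, put
\[
D_\P(y)=\min_{P\in\P}\|y-\pi P\|_1=\max_{u\in[-1,1]^d}\big(\langle u,y\rangle-\uE_\P(u)\big),\qquad W_A(\P)=-\int_{[0,1]^d}D_\P^2,
\]
where the second expression for $D_\P$ is linear programming duality.

If $D_\Q(y)>0$, then by homogeneity a maximizing $u$ lies on a facet $\Phi$ of the cube $[-1,1]^d$. It can then be taken from a vertex of the polytope
\[
\{(u,h):u\in\Phi,\ \langle u,\pi Q\rangle\le h\le1\text{ for all vertices $Q$ of }\Q\}.
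\]
There are $2d$ such polytopes, each of dimension at most $d$ and with at most $k+2d$ facets. By the upper bound theorem, for suitable $\kappa$ a list $u_1,\dots,u_{N_A}$, possibly with repetitions, contains a maximizer for every such $y$. Partition $\{D_\Q>0\}$ into sets $Y_j$ according to the first maximizer in the list, and define
\[
a_{A,j}=\Big(2\int_{Y_j}D_\Q\Big)\big(u_j-\uE_\Q(u_j)\big).
\]
These gambles are bounded and $\uE_\Q(a_{A,j})=0$.

On $Y_j$, put $\xi=\uE_\P(u_j)-\uE_\Q(u_j)+D_\P-D_\Q$, and put $\xi=0$ where $D_\Q=0$. Then $\xi\ge0$, because $u_j$ is optimal for $D_\Q$ and feasible for $D_\P$. Expanding the square gives
\[
R_A=\int2D_\Q\,\xi+\int(D_\P-D_\Q)^2\ge0.
\]
If $R_A=0$, the continuous functions $D_\P$ and $D_\Q$ agree, and so do their zero sets $\pi\P$ and $\pi\Q$. This proves the strictness claim. Finally, $D_\P,D_\Q\le d$, so the Cauchy--Schwarz inequality gives $|W_A(\P)-W_A(\Q)|\le2d\sqrt{R_A}$ and
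\[
\sum_j|\uE_\P(a_{A,j})|\le\int2D_\Q\big(\xi+|D_\P-D_\Q|\big)\le R_A+2d\sqrt{R_A}.
\]
Since $R_A$ is bounded, \eqref{eq:sqrt} follows.
\end{proof}

By \eqref{eq:add}, the loss
\begin{equation}\label{eq:additive}
W_\Z(\Q)+\sum_ja_{\Z,j}(Z_j)
\end{equation}
already elicits $\scP_k$ against both switching adversaries, from $\kappa k^r$ observations. To get down to logarithmically many, we will simulate this sum up to an error. The next lemma identifies the errors which $2n$ further observations can repair.

Put $e_{n+i}=-e_i$ for $i\le n$, and define $p,q\in[-1,1]^{2n}$ by $p_i=\uE_\P(e_i)$ and $q_i=\uE_\Q(e_i)$. These vectors list the upper probabilities of the outcomes, followed by the negated lower probabilities. For functions $X,Y$ of the pair $(\P,\Q)$, we write $X\succeq Y$ if
\[
X\ge Y-\langle\gamma(\Q),p-q\rangle-C|p-q|^2
\]
for some bounded map $\gamma\colon\scP_k\to\mathbb R^{2n}$ and some constant $C$. This relation is transitive, and it is preserved by sums and by multiplication with positive constants.

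\begin{lemma}[Weights and repairs]\label{lem:repair}\leavevmode
\begin{itemize}
\item[(I)] For every polynomial $\chi$ on $\mathbb R^{2n}$,
\[
\chi(q)^2\Big[W_A(\Q)+\sum_j\uE_\P(a_{A,j})\Big]\succeq\chi(p)^2W_A(\P)+\tfrac12\chi(q)^2R_A.
\]
\item[(II)] Fix a switching adversary. Suppose that a bounded $m$-observation loss satisfies $U_\P(\ell_\Q)\succeq v(\P)+\rho(\P,\Q)$, where $\rho\ge0$, and $\rho>0$ whenever $p=q$ and $\P\ne\Q$. Then a bounded loss with $m+2n$ observations elicits $\scP_k$.
\end{itemize}
\end{lemma}
\begin{proof}
(I) The left side equals $\chi(q)^2(W_A(\P)+R_A)$. With $\gamma(\Q)=2W_A(\Q)\chi(q)\nabla\chi(q)$, Taylor's formula and \eqref{eq:sqrt} give
\[
\big(\chi(p)^2-\chi(q)^2\big)W_A(\P)=\langle\gamma(\Q),p-q\rangle+O\big(|\chi(q)|\sqrt{R_A}\,|p-q|+|p-q|^2\big).
\]
By the inequality of arithmetic and geometric means, the error is at most $\frac12\chi(q)^2R_A+O(|p-q|^2)$.

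(II) Take $\gamma$ and $C$ from the hypothesis, choose $M$ larger than $C$ and $\sup|\gamma|$, and put
\[
\ell'_\Q=\ell_\Q+\sum_{i=1}^{2n}\Big[M(3q_i-q_i^2)+\big(M(3-2q_i)+\gamma_i(\Q)\big)\big(e_i(Z_{m+i})-q_i\big)\Big].
\]
The coefficients of the $e_i$ are positive. So \eqref{eq:add} gives
\[
U_\P(\ell'_\Q)=U_\P(\ell_\Q)+M\sum_i(3p_i-p_i^2)+M|p-q|^2+\langle\gamma(\Q),p-q\rangle.
\]
Hence $U_\P(\ell'_\Q)-U_\P(\ell'_\P)\ge\rho+(M-C)|p-q|^2$, which is positive for $\P\ne\Q$.
\end{proof}

\subsection{Logarithmically many observations are sufficient}

In both constructions, the first $s$ observations form an address. The address selects the gamble which is applied to observation $s+1$. The oblivious adversary writes the address itself, by choosing high or low probabilities for one outcome. If the report is wrong, it writes imperfectly. A parity check makes the resulting interference between addresses a second-order effect.

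\begin{prop}[Upper bound for the oblivious adversary]\label{prop:oblup}
We have $m^\obl(k)\le r\log_2k+O_n(1)$.
\end{prop}
\begin{proof}
Use Lemma~\ref{lem:dist} with $A=\Z$, and drop this subscript. Let $s=\lceil\log_2N\rceil+1$. Choose distinct words $w_1,\dots,w_N\in\{0,1\}^s$, each with an even number of ones. Any two differ in at least two positions.

The probability of outcome $i$ ranges over an interval of length $\omega_i=q_i+q_{n+i}$ in $\Q$. Put $\omega=\sum_{i\le n}\omega_i$ and $\chi(q)=\omega^s$. If $\omega=0$, let $\ell_\Q=0$. Otherwise choose $i$ with $\omega_i\ge\omega/n$, define the gambles $\sigma_1=(e_i+q_{n+i})/\omega_i$ and $\sigma_0=1-\sigma_1$, and let
\[
\ell_\Q=\chi(q)^2\Big[W(\Q)+N\sum_{l=1}^Na_l(Z_{s+1})\prod_{t=1}^s\sigma_{w_l(t)}(Z_t)\Big].
\]
This loss is bounded, since $\omega\sigma_0$ and $\omega\sigma_1$ are.

Let $\omega>0$, and let $P^1$ and $P^0$ maximize and minimize the probability of $i$ over $\P$. Then
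\[
\omega\,\E_{P^b}[\sigma_{b'}]=\omega\,\mathbf 1\{b=b'\}+O(|p-q|)\qquad(b,b'\in\{0,1\}).
\]
Therefore $S_{jl}=\prod_t\big(\omega\,\E_{P^{w_j(t)}}[\sigma_{w_l(t)}]\big)$ satisfies
\[
S_{jj}=\chi(q)+O(|p-q|),\qquad S_{jl}=O(|p-q|^2)\quad(l\ne j).
\]
Consider the strategy which uses $P^{w_j(t)}$ at time $t\le s$, followed by some $P_j\in\P$ attaining $\uE_\P(a_j)$. Its risk is $\chi(q)^2W(\Q)+N\chi(q)\sum_lS_{jl}\E_{P_j}[a_l]$. Averaging over $j$ and using \eqref{eq:sqrt}, we obtain
\begin{equation}\label{eq:obl}
U_\P(\ell_\Q)\ge\chi(q)^2\Big[W(\Q)+\sum_j\uE_\P(a_j)\Big]-O\big(\chi(q)\sqrt R\,|p-q|+|p-q|^2\big).
\end{equation}
This holds trivially for $\omega=0$ as well.

Every distribution in $\Q$ gives non-negative expectation to $\sigma_0$ and $\sigma_1$, and non-positive expectation to each $a_l$. So $v(\Q)\le\chi(q)^2W(\Q)$, and \eqref{eq:obl} with $\P=\Q$ shows that equality holds. The error in \eqref{eq:obl} is at most $\frac14\chi(q)^2R+O(|p-q|^2)$. Lemma~\ref{lem:repair}(I) thus gives
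\[
U_\P(\ell_\Q)\succeq v(\P)+\tfrac14\chi(q)^2R.
\]
Suppose that $p=q$ and $\P\ne\Q$. Then $R>0$. Also $\omega>0$, as otherwise both IPs would be the same singleton. Lemma~\ref{lem:repair}(II) now applies, and $s+1+2n=r\log_2k+O_n(1)$.
\end{proof}

The gambles $\sigma_b$ can take negative values, which an adaptive adversary would exploit after seeing them. Against this adversary we use the realized outcomes as the address, as if they were random numbers. They are not: they come from a source of the kind studied in \cite{SV86}, from which in general no unbiased bit can be extracted.

Two observations get around this. If the report is true, all addresses have the same continuation value, so biasing them gains nature nothing. If the report is false, we need only one strategy which punishes it, and we may choose one that draws the address i.i.d. To weight the addresses correctly for that strategy, we need a point of $\Q$ which is close to $\P$ and charges every outcome that is possible under $\Q$. We obtain it from distributions of maximal Bayes risk, in the spirit of \cite{GD04,BD25}.

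\begin{lemma}[Anchor]\label{lem:anchor}
There are a bounded function $H$ on $\scP_k$ and, depending on $\Q$, a point $\hat Q\in\Q$ and bounded gambles $c_1,\dots,c_n$, such that $\hat Q(i)\ge q_i^3/(2n)$ and $\uE_\Q(c_i)=0$ for all $i\le n$, and
\[
H(\Q)+\sum_{i=1}^n\uE_\P(c_i)\succeq H(\P)+\min_{P\in\P}|P-\hat Q|^2.
\]
\end{lemma}
\begin{proof}
All indices range over $1,\dots,n$. Let $G_i(t,P)=2t^3P(i)-t^4|P|^2$. Let $Q_i$ maximize $G_i(q_i,\cdot)$ over $\Q$, with maximal value $H_i(\Q)$. Likewise, let $P_i$ maximize $G_i(p_i,\cdot)$ over $\P$. Define the gamble $c_i$ by
\[
\E_P[c_i]=\langle2q_i^3e_i-2q_i^4Q_i,\,P-Q_i\rangle\qquad(P\in\Delta(\Z)).
\]
First-order optimality of $Q_i$ gives $\uE_\Q(c_i)=0$. Since $G_i$ is quadratic in $P$,
\[
H_i(\Q)+\uE_\P(c_i)\ge H_i(\Q)+\E_{P_i}[c_i]=G_i(q_i,P_i)+q_i^4|P_i-Q_i|^2.
\]
The derivative $\partial_tG_i(q_i,\cdot)$ has Lipschitz constant $O(q_i^2)$ on the simplex. So Taylor's formula in $t$ gives
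\[
H_i(\P)=G_i(q_i,P_i)+\partial_tG_i(q_i,Q_i)(p_i-q_i)+O\big(q_i^2|P_i-Q_i|\,|p-q|+|p-q|^2\big).
\]
Together these show that
\begin{equation}\label{eq:anchor}
H_i(\Q)+\uE_\P(c_i)\succeq H_i(\P)+\tfrac12q_i^4|P_i-Q_i|^2.
\end{equation}

Let $\mu_i=q_i^2/\sum_jq_j^2$ and $\hat Q=\sum_i\mu_iQ_i$. As $\sum_jq_j\ge1$, we have $q_i^2/n\le\mu_i\le nq_i^2$. If $q_i>0$, comparing $Q_i$ with a point of $\Q$ which gives $i$ probability $q_i$ yields $2q_i^3Q_i(i)\ge2q_i^4-q_i^4$. Thus $Q_i(i)\ge q_i/2$ and $\hat Q(i)\ge q_i^3/(2n)$. The point $P=\sum_i\mu_iP_i$ lies in $\P$ and satisfies
\[
|P-\hat Q|^2\le n^3\sum_iq_i^4|P_i-Q_i|^2.
\]
Sum \eqref{eq:anchor} over $i$, put $H=2n^3\sum_iH_i$, and multiply the $c_i$ by $2n^3$.
\end{proof}

One difficulty remains. If $\Q$ lies in a face $\Delta(A)$ of the simplex, only words over $A$ can serve as addresses. We therefore use one distance score per face, and fade it out as its addresses become impossible.

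\begin{prop}[Upper bound for the adaptive adversary]\label{prop:adup}
We have $m^\ad(k)\le r\log_{2r+1}k+O_n(1)$.
\end{prop}
\begin{proof}
Let $s=\lceil r\log_{2r+1}k+n+\log_2\kappa\rceil$. Below, $A$ ranges over the subsets of $\Z$ with at least two elements.

\emph{Addresses.} For $r'=\lfloor(|A|-1)/2\rfloor\le r$, concavity of the logarithm gives
\[
\log|A|\ge\log(2r'+1)\ge\frac{r'}r\log(2r+1).
\]
Hence $|A|^s\ge2^nN_A\ge\sum_{2\le|B|\le|A|}N_B$. Treating the sets $A$ in order of increasing size, we can therefore choose words $w_{A,j}\in A^s$, $j\le N_A$, which are distinct over all pairs $(A,j)$.

Write $P[w]=\prod_{t\le s}P(w(t))$ and $\chi_A(q)=\prod_{i\in A}q_i^{3s}$. Each letter occurs at most $s$ times in a word, so Lemma~\ref{lem:anchor} gives
\begin{equation}\label{eq:mass}
\hat Q[w]\ge(2n)^{-s}\chi_A(q)\qquad(w\in A^s).
\end{equation}

\emph{The loss.} For a constant $\Lambda>0$ chosen below, let
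\begin{align*}
\ell_\Q={}&\sum_A\chi_A(q)^2\Big[W_A(\Q)+\sum_j\frac{\mathbf 1\{Z_1\dots Z_s=w_{A,j}\}}{\hat Q[w_{A,j}]}\,a_{A,j}(Z_{s+1})\Big]\\
&+\Lambda\Big[H(\Q)+\sum_{i=1}^nc_i(Z_{s+1+i})\Big].
\end{align*}
Terms with $\chi_A(q)=0$ are read as zero. By \eqref{eq:mass}, the loss is well defined and bounded.

\emph{True reports.} Given any $Z_1,\dots,Z_s$, the gamble applied to each later observation has upper expectation $0$ under $\Q$. By \eqref{eq:rec},
\[
v(\Q)=\sum_A\chi_A(q)^2W_A(\Q)+\Lambda H(\Q).
\]

\emph{False reports.} Let $\hat P$ be the point of $\P$ nearest to $\hat Q$. Nature can draw the first $s$ observations i.i.d.\ from $\hat P$, and then maximize the expectation of each remaining gamble. Thus
\[
U_\P(\ell_\Q)\ge\sum_A\chi_A(q)^2\Big[W_A(\Q)+\sum_j\frac{\hat P[w_{A,j}]}{\hat Q[w_{A,j}]}\,\uE_\P(a_{A,j})\Big]+\Lambda\Big[H(\Q)+\sum_i\uE_\P(c_i)\Big].
\]
For $w\in A^s$ and $\chi_A(q)>0$, inequality \eqref{eq:mass} gives
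\[
\chi_A(q)\,\Big|\frac{\hat P[w]}{\hat Q[w]}-1\Big|\le(2n)^s\big|\hat P[w]-\hat Q[w]\big|\le s(2n)^s|\hat P-\hat Q|.
\]
By \eqref{eq:sqrt}, replacing the ratios by $1$ therefore changes the term of $A$ by
\[
O\big(\chi_A(q)\sqrt{R_A}\,|\hat P-\hat Q|\big)\le\tfrac14\chi_A(q)^2R_A+C|\hat P-\hat Q|^2,
\]
where $C>0$ depends on neither $A$ nor $\Lambda$. Choose $\Lambda=2^nC$. Applying Lemma~\ref{lem:repair}(I) to every $A$, and Lemma~\ref{lem:anchor} to the last bracket, yields
\[
U_\P(\ell_\Q)\succeq v(\P)+\tfrac14\sum_A\chi_A(q)^2R_A.
\]

Suppose that $p=q$ and $\P\ne\Q$. Both IPs lie in $\Delta(A)$ for $A=\{i\le n:q_i>0\}$, and $|A|\ge2$ because they are distinct. For this $A$, both $\chi_A(q)$ and $R_A$ are positive. By Lemma~\ref{lem:repair}(II), $s+1+3n$ observations suffice.
\end{proof}

Propositions~\ref{prop:iid}--\ref{prop:adup} together answer our question.

\begin{corollary}\label{cor:main}
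For all $n\ge3$ and $k\ge3$,
\begin{gather*}
m^\iid(k)=\infty,\\
\log_3k-\log_3\log_3k\le m^\obl(k)\le r\log_2k+O_n(1),\\
m^\ad(k)=r\log_{2r+1}k+O_n(1).
\end{gather*}
The last two statements also hold if unbounded losses are allowed, and so does the first for $k\ge4$.
\end{corollary}

\begin{remark}
For even $n$, the base of the logarithm in $m^\ad(k)$ is $n-1$. The hardest IPs then rule out one outcome. This leaves the order $k^r$ of the number of facets unchanged, but shrinks the alphabet of the addresses.
\end{remark}

\section{Conclusion and open questions}

Whether a minimax learner can recover a $k$-source IP depends on the notion of independence between observations. Against the i.i.d.\ adversary, no batch size makes this possible for $k\ge4$. Against a switching adversary, logarithmically many observations do. The size of the IP, or a structural feature such as 2-monotonicity, can then be read off from the minimizer.

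Several questions remain. What is the leading constant of $m^\obl(k)$, and does it grow with $n$? Can an unbounded loss elicit $\scP_3$ from i.i.d.\ observations? Epistemic independence lies between the two switching models, so the loss \eqref{eq:additive} works for it; do logarithmically many observations suffice there too? Finally, our results concern exact minimizers. How large can the excess risk of a false report be made with a given number of observations and a given bound on the loss?

\end{document}
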